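\documentclass[prx,onecolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\eg}{\epsilon_{\rm g}}
\newcommand{\et}{\epsilon_{\rm t}}
\newcommand{\eR}{\epsilon^{\rm R}}
\newcommand{\fT}{f_{\rm T}}
\newcommand{\Nout}{N_{\rm out}}
\newcommand{\GG}{\mathcal G}

\begin{document}

\title{Square-root lower bound for the generalisation gap of narrow bias-free networks\\ with Gaussian inputs and inhomogeneous teachers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A mean field argument of Ariosto et al.\ predicts that the generalisation gap of a fully trained network is at most of order $\Nout/P$, where $\Nout$ is the width of the last layer and $P$ the number of examples. That argument keeps the hidden weights quenched. When the teacher depends on few directions of an isotropic input, however, the first layer can be rotated around them at no cost in test error. We ask how much training error these rotations remove. We take standard Gaussian inputs in dimension $D$, Gaussian label noise of size $\sigma\in[0,1]$, and a fixed teacher of finitely many coordinates that violates Euler's homogeneity relation at a smooth point. The student is a bias-free ReLU network of any depth whose first layer has width $N\le cD$, trained to a global minimum of the quadratic loss with any rotation-invariant penalty. We prove that if its mean training error is at most $\sigma^2+c$, then its gap is at least $c\min\{\sqrt{e_ND/P},e_N\}$, where $e_N=\sigma^2+1/N$ and $c>0$ depends only on the teacher. For the quadratic teacher of Ariosto et al., at fixed depth, under a suitable norm constraint and for $P\ge D/e_N$, this is sharp up to logarithms. With one hidden layer and fixed $\sigma>0$ it is sharp up to constants. The mean field bound therefore fails for these networks, even in its exponent.
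\end{abstract}

\maketitle

\section{Introduction}

A basic task in the theory of neural networks is to predict the generalisation gap $\Delta\epsilon$, the difference between the test error and the training error. For networks with bounded weight norms and $D$ input coordinates of order one, statistical learning theory gives bounds of order $\sqrt{D/P}$, where $P$ is the number of examples \cite{NTS,GRS,SST}. These bounds hold for a whole class of networks at once. It is natural to hope that the trained network does much better on one simple, fixed task.

Ariosto, Pacelli, Ginelli, Gherardi and Rotondo \cite{source} made this hope quantitative. They computed with replicas the gap of a last layer trained on quenched features, and applied the result to the features of a fully trained network. For large $P$ and large last-layer width $\Nout\ll P$ they obtained the non-rigorous bound
\begin{equation}
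\Delta\epsilon\le 2T\,\frac{\Nout}{P},\label{MF}
\end{equation}
where $T$ is the mean squared label, for any architecture and any teacher. A $1/P$ law is also the classical prediction at a unique nondegenerate minimum \cite{MYA}. More recent stability bounds use an effective dimension of the trained features, under an assumption on how the minimiser is selected \cite{KKRA}.

The linear and quadratic teachers of Ref.~\cite{source} depend on a single direction of a Gaussian input. A quenched calculation does not see that the first layer can be rotated around that direction without changing the test error. If the student ignores the other directions, such rotations do nothing. If it uses them, the rotations are parameters that affect the training error alone. \emph{Is a network that fits such a teacher obliged to have these parameters, and how large a gap do they produce?}

Part of the mechanism is known. Non-uniqueness of the population minimiser typically gives the minimal training loss a bias of order $P^{-1/2}$ as $P\to\infty$ \cite{Shapiro}. Non-uniqueness also underlies the lower bounds on excess risk in Refs.~\cite{Mendelson,LM}, where the target is perturbed by an amount that depends on $P$. Students that break a symmetry of their teacher are studied in Refs.~\cite{AF,Chlon}. These results do not say how the gap of a trained network on a fixed teacher depends on the dimension and the width, or how large $P$ must be for the effect to appear.

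Here we answer the question for bias-free networks with Gaussian inputs, trained to a global minimum, when the first-layer width $N$ is a small fraction of $D$. Theorem~\ref{main} shows that fitting a fixed inhomogeneous teacher of few coordinates forces a gap of order at least
\begin{equation}
\sqrt{e_N\,D/P},\qquad e_N=\sigma^2+1/N,\label{law}
\end{equation}
for all $P\ge D/e_N$, where $\sigma\le1$ is the label noise. The constant does not depend on the depth, the later widths, the size of the weights or the rotation-invariant regulariser. For the quadratic teacher of Ref.~\cite{source} and suitably norm-constrained networks of fixed depth, we show that Eq.~\eqref{law} is the true order up to logarithms. In that setting the uniform bounds of learning theory are essentially attained. The main proofs are in the appendices.

\section{Generalisation gap in the presence of a rotational symmetry}

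The training set consists of $P$ independent pairs $(x^\mu,y^\mu)$ with
\[
x\sim\mathcal N(0,I_D),\qquad y=\fT(x)+\sigma\xi,\qquad 0\le\sigma\le1 .
\]
The teacher $\fT$ is square integrable and $\xi$ is an independent standard Gaussian. The case $\sigma=0$ is the setting of Ref.~\cite{source}. The student is
\[
f_\theta(x)=h(Wx;\theta'),\qquad \theta=(W,\theta')\in\Theta,\qquad W\in\R^{N\times D},
\]
where $h$ describes the rest of the network. Students are measurable in $\theta$, and continuous with at most polynomial growth in $x$. We put
\[
L(\theta)=\E\,(f_\theta(x)-y)^2,\qquad L_P(\theta)=\frac1P\sum_{\mu=1}^P(f_\theta(x^\mu)-y^\mu)^2 .
\]
The fully trained network $\hat\theta$ is any measurable global minimiser of $L_P+\Omega$ on $\Theta$, where $\Omega\ge0$ is a penalty. Its errors and gap are
\[
\eg=\E L(\hat\theta),\qquad \et=\E L_P(\hat\theta),\qquad \Delta\epsilon=\eg-\et .
\]
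We assume throughout that $\Theta$ and $\Omega$ are invariant under $\theta\mapsto\theta O=(WO,\theta')$ for every orthogonal matrix $O$. Weight decay and constraints on Frobenius or spectral norms have this property.

Suppose that $\fT$ is invariant under the orthogonal group $O(V)$ of a subspace $V\subset\R^D$. Then $L(\theta O)=L(\theta)$ for $O\in O(V)$. The mean training error that can be removed by rotating a given student is
\begin{equation}
\GG_P(\theta)=\E\sup_{O\in O(V)}\big[L(\theta)-L_P(\theta O)\big].
\end{equation}
This is a deterministic function of $\theta$, and it bounds the gap from below.

\begin{lemma}\label{orbit}
$\GG_P(\theta)$ is nonnegative and nonincreasing in $P$. Moreover $\Delta\epsilon\ge\E\,\GG_P(\hat\theta)$, and $\Delta\epsilon\ge\GG_P(\theta^*)$ for every minimiser $\theta^*$ of $L+\Omega$.
\end{lemma}

\begin{proof}
The choice $O=I$ gives nonnegativity. The loss $L_{P+1}$ is the mean of its leave-one-out versions, and the supremum of a mean is at most the mean of the suprema. This gives monotonicity.

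Comparison with any fixed $\theta$ shows that $\et$ and $\E\Omega(\hat\theta)$ are finite. Let $\theta^\circ$ be either $\theta^*$ or a copy of $\hat\theta$ trained on independent data. In both cases
\[
\E(L+\Omega)(\hat\theta)\ge\E(L+\Omega)(\theta^\circ),\qquad
(L_P+\Omega)(\hat\theta)\le\inf_{O\in O(V)}L_P(\theta^\circ O)+\Omega(\theta^\circ).
\]
Subtract the expectation of the second inequality from the first.
\end{proof}

A first consequence is a finite-size form of the classical effect of non-uniqueness \cite{Shapiro}. It allows biases and any widths, but gives no information on the size of the constant.

\begin{proposition}\label{exponent}
Let $\fT$ be continuous and invariant under $O(V)$, with $\dim V\ge2$. Suppose that $L+\Omega$ has a minimiser $\theta^*$ whose student is piecewise affine and depends on the component of $x$ in $V$. Then $\Delta\epsilon\ge c_*/\sqrt P$ for every $P\ge1$, where $c_*>0$ depends only on $\fT$ and $f_{\theta^*}$.
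\end{proposition}

\begin{proof}
Put $r=f_{\theta^*}-\fT$, and suppose that $r^2$ is invariant under $O(V)$. On each orbit $f_{\theta^*}$ then takes at most two values. Orbits are connected, so $f_{\theta^*}$ is invariant. Inside an affine piece, the constant $V$-component of its gradient must be parallel to the $V$-component of $x$ throughout an open set. Since $\dim V\ge2$, it vanishes. This contradicts the hypothesis.

Reflections generate $O(V)$, so some reflection $R$ has $a_*=\E|r(x)^2-r(Rx)^2|>0$. The variables $X^\mu=(r(x^\mu)-\sigma\xi^\mu)^2-(r(Rx^\mu)-\sigma\xi^\mu)^2$ are independent and symmetric, with $\E|X^\mu|\ge a_*$. Restricting the supremum to $\{I,R\}$ and using Khintchine's inequality,
\[
\GG_P(\theta^*)\ge\frac1{2P}\E\Big|\sum_\mu X^\mu\Big|\ge\frac1{4P}\E\Big(\sum_\mu (X^\mu)^2\Big)^{1/2}\ge\frac{a_*}{4\sqrt P}.
\]
Now apply Lemma~\ref{orbit}.
\end{proof}

For example, the proposition applies to the teacher $|x|^2$ in dimension $D\ge2$ and to any ReLU architecture, with or without biases, that has a non-constant optimal student.

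\section{Generalisation gap of fully trained bias-free networks}

We now write $x=(s,z)\in\R^k\times\R^{D-k}$, take $\fT(x)=g(s)$, and let $V$ be the space of the irrelevant coordinates $z$. The students are \emph{homogeneous} if $f_\theta(ax)=af_\theta(x)$ for all $a>0$. This holds for every bias-free ReLU network, including the one-hidden-layer model written down in Ref.~\cite{source}. We call the teacher \emph{inhomogeneous} if $g$ is $C^3$ near some point at which
\begin{equation}
\eta(s)=s\cdot\nabla g(s)-g(s)\ne0 .
\end{equation}
By Euler's theorem, every $C^3$ teacher other than a linear one is inhomogeneous. Our main result is the following.

\begin{theorem}\label{main}
For every inhomogeneous teacher $g$ there is $c>0$, depending only on $g$, with the following property. If the students are homogeneous, $N\le cD$ and $\et\le\sigma^2+c$, then
\begin{equation}
\Delta\epsilon\ \ge\ c\,\min\Big\{\sqrt{\frac{e_ND}{P}},\ e_N\Big\},\qquad e_N=\sigma^2+\frac1N .\label{lower}
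\end{equation}
This holds for every $P\ge1$ and $\sigma\in[0,1]$.
\end{theorem}

The proof is in Appendix~\ref{A}, and the intuition is as follows. To follow an inhomogeneous teacher, a homogeneous student needs a unit of length. It can obtain one from irrelevant directions. If $U$ is an orthonormal frame of $N$ such directions, then $\lambda=|U^\top z|/\sqrt N$ equals one up to fluctuations of order $N^{-1/2}$, and
\[
\lambda g(s/\lambda)\simeq g(s)-(\lambda-1)\eta(s)
\]
is a homogeneous approximation of the teacher. Its residual, including the noise, has size $\sqrt{e_N}$. A well-chosen frame shifts $\lambda$ by an amount of order $\sqrt{D/P}$ on each example, in a direction correlated with the residual. The gain is the product of these two sizes. The proof does not assume that the student has this form.

The hypothesis on $\et$ can be met for every teacher. Approximate $g$ in $L^2$ by a one-hidden-layer network with biases, and replace the constant input $1$ by $\sqrt{2\pi}\,m^{-1}\sum_{j\le m}\relu(z_j)$. The result is a bias-free network with two hidden layers, and the replacement costs $O(m^{-1/2})$ in $L^2$. When $\Omega=0$ and $\Theta$ contains this network, its test error bounds $\et$. Some hypothesis on the teacher is needed: for a linear teacher and a linear student, ordinary least squares has $\Delta\epsilon=\sigma^2[D/P+D/(P-D-1)]$ when $P>D+1$.

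To assess sharpness we need upper bounds. Let $\Theta_B$ consist of the bias-free fully connected ReLU networks of given widths with $\ell\ge2$ weight matrices, the product of whose Frobenius norms is at most $B\ge1$. Let $\eR=\min_{\Theta_B}L$ be the residual error. The next statement follows from known uniform bounds, as we show in Appendix~\ref{B}.

\begin{proposition}\label{upper}
Let $\Theta=\Theta_B$ and $\Omega=0$, and suppose that $\|\fT\|_{L^q}\le C_{\rm T}q$ for all $q\ge2$. There is $C$, depending only on $C_{\rm T}$, such that for $P\ge3$
\begin{equation}
\Delta\epsilon\le C\big(\rho\sqrt{\eR}+\rho^2\big),\qquad \rho=B(\log P)^2\sqrt{\ell D/P}.\label{up1}
\end{equation}
For one hidden layer $(\ell=2)$, also $\Delta\epsilon\le CB^2\sqrt{D/P}$ for all $P\ge1$.
\end{proposition}

\section{Application to the quadratic teacher}

In this section the teacher is the quadratic one of Ref.~\cite{source}. In suitable coordinates it has $k=1$ and $g(s)=s+s^2$, so that $\eta(s)=s^2$ and $T=4+\sigma^2$.

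\subsection{Narrow first layer}

\begin{corollary}\label{quad}
Let $\Theta=\Theta_B$ and $\Omega=0$, with all hidden layers after the first of width at least two. There are $c,C>0$, depending only on $\ell$, such that the following hold for $C\le N\le cD$ and $P\ge D/e_N$.

(i) If $B\ge C$, then $\Delta\epsilon\ge c\sqrt{e_ND/P}$.

(ii) If $B\ge C(\log N)^2$, then $\Delta\epsilon\le CB^2(\log P)^4\sqrt{e_ND/P}$.

(iii) If $\ell=2$ and $B\ge C$, then $c\sigma\sqrt{D/P}\le\Delta\epsilon\le CB^2\sqrt{D/P}$.
\end{corollary}

\begin{proof}
Appendix~\ref{C} shows that $\eR\le\sigma^2+C'K^4(4^{-K}+1/N)$ for every integer $K\ge1$ with $B\ge C'K^2$. Also $\et\le\eR$. Taking $K$ to be a large constant verifies the hypothesis of Theorem~\ref{main} and gives (i). Taking $K=\lceil\log N\rceil$ gives $\eR\le B^2e_N$. Since $D/P\le\sqrt{e_ND/P}$, Eq.~\eqref{up1} then gives (ii). Part (iii) combines (i) with the last claim of Proposition~\ref{upper}.
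\end{proof}

With one hidden layer, $N=\Nout$. For fixed $\sigma>0$ and fixed $B$, the gap in the stated range is of order $\sqrt{D/P}$ whatever the width. For $\sigma=0$ and $B=C(\log N)^2$, it is $\sqrt{D/(\Nout P)}$ up to logarithms, an expression that decreases with the width of the last layer.

The lower bound does not rely on the constraint. For unconstrained weights and weight decay $\Omega=\lambda_0|\theta|^2/P$ with $\lambda_0>0$, we have $\et\le\min(L+\Omega)$. The same approximating student then gives (i) as soon as $P\ge C\lambda_0$. In this case the trained last layer is exactly the ridge solution for its own features, as required in Ref.~\cite{source}.

By (i), the ratio of the gap to the right side of Eq.~\eqref{MF} is at least $c\sqrt{e_NDP}/(10\Nout)$. Take one hidden layer and a small fixed ratio $N/D$. For fixed $\sigma>0$ this lower bound grows like $\sqrt{P/\Nout}$. Equation~\eqref{MF} thus fails in the overparametrised regime $\Nout\ll P\ll ND$. For $\sigma=0$ the corollary shows that it fails when $P\gg ND$.

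\subsection{Arbitrary width}

The exponent $1/2$ does not require a narrow layer or a large dimension.

\begin{corollary}\label{anywidth}
Let $\ell=2$, $D\ge3$, $N\ge3$, $\Theta=\Theta_B$ with $B\ge4$, and $\Omega=0$. Then $c_*/\sqrt P\le\Delta\epsilon\le CB^2\sqrt{D/P}$ for every $P\ge1$, where $C$ is absolute and $c_*=c_*(D,N,B)>0$.
\end{corollary}

\begin{proof}
By rescaling neurons, the students in $\Theta_B$ are the functions $\sum_\alpha v_\alpha\relu(w_\alpha\cdot x)$ with path norm $\sum_\alpha|v_\alpha||w_\alpha|\le B$. The best homogeneous function of $s$ alone is $s+b|s|$, with $b=\E|s|^3=2\sqrt{2/\pi}$. It uses two neurons and has path norm $2b<4$. Its residual $b|s|-s^2$ has mean $4/\pi-1>0$. Adding a small negative multiple of the ReLU of one coordinate of $z$ therefore lowers $L$. Every minimiser thus depends on $z$, and Propositions~\ref{exponent} and~\ref{upper} apply.
\end{proof}

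\section{Discussion and Future Perspectives}

The step that fails in the derivation of Eq.~\eqref{MF} is the passage from fixed to trained hidden weights. For any rotation chosen in advance, the expected gap of the last layer is the same. Training selects the rotation with the help of the data. For narrow homogeneous students that fit an inhomogeneous teacher, this selection always matters, and its effect is set by the input dimension and the first layer. The selected rotation leaves the test error unchanged, so a gap of this origin need not indicate poor predictions.

The results have four main limitations. (i) They concern global minimisers. If the training objective is minimised only to accuracy $\alpha$, the proof of Lemma~\ref{orbit} loses $\alpha$. We prove nothing about the output of a particular optimiser, or about the simulations in Ref.~\cite{source}. (ii) Theorem~\ref{main} uses the absence of biases. With unconstrained first-layer biases, fixing $z$ turns any student into a student of $s$ alone, and $L$ is the average of the losses of these slices. Irrelevant directions then bring no advantage in test error. (iii) The inputs are isotropic, the quantitative bound needs $N\le cD$, and the constant $c$ is small. (iv) In the noiseless case a polylogarithmic factor separates the two sides of Corollary~\ref{quad}.

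A natural next problem is to find the constant in Corollary~\ref{anywidth} for $N\gg D$. The student can then use all irrelevant directions almost equally, and the radial effect studied here should give way to finer angular ones.

\appendix

\section{Proof of the lower bound}\label{A}

All constants in this appendix depend only on $g$, including its number of variables $k$. Write $e_n=\sigma^2+1/n$. We prove the following statement about a single student.

\begin{proposition}\label{single}
There are $n_0,\delta_0,c_0>0$ with the following property. Let $n_0\le n\le c_0D$, and let $f_\theta$ be a homogeneous student with $N\le n$ and $\delta^2:=\E(f_\theta(x)-g(s))^2\le\delta_0^2$. Then $\GG_P(\theta)\ge c_0\min\{\sqrt{e_nD/P},e_n\}$ for all $P\ge1$.
\end{proposition}

To deduce Theorem~\ref{main}, take $n=\max(N,n_0)$. Then $e_n\ge e_N/n_0$, and $n\le c_0D$ if $c$ is small. If $\eg-\sigma^2\le\delta_0^2/2$, Markov's inequality shows that $\hat\theta$ satisfies the hypothesis with probability at least $1/2$, and Lemma~\ref{orbit} gives Eq.~\eqref{lower}. Otherwise $\Delta\epsilon\ge\delta_0^2/2-c$, which implies Eq.~\eqref{lower} for small $c$ because $e_N\le2$.

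A \emph{frame} is a matrix with $n$ orthonormal columns. Since $N\le n$, we can write $f_\theta(s,z)=F(s,U_*^\top z)$ with a frame $U_*$ and a continuous homogeneous function $F$ on $\R^k\times\R^n$. Replacing $U_*$ by any other frame gives a rotated copy of the student.

\subsection*{Radial profile of a homogeneous student}

Fix a smooth nonzero function $\chi:\R^k\to[0,1]$ supported in a closed ball, near which $g$ is $C^3$ and $\eta$ has a constant sign $\varsigma=\pm1$. Let the support lie in $\{|s|\le R_0\}$. With $\gamma$ the standard Gaussian density on $\R^k$, put $p=\int\chi\gamma$ and $w=\chi\gamma/p$. Let $\omega$ be uniform on the sphere of radius $\sqrt n$ in $\R^n$, and define
\[
J_j(\tau)=\int w(s)\,\E_\omega\big[F(s,\sqrt\tau\,\omega)-g(s)\big]^j\,ds,\qquad j=1,2 .
\]

\begin{lemma}\label{profile}
Let $\delta\le1$, let $n$ be large, and put $\delta_1=\delta+n^{-1/2}$. The functions $J_1,J_2$ have $C^3$ norm at most $C$ on $[1/4,4]$, and
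\begin{equation}
J_1'(1)=-\tfrac12\textstyle\int w\eta+O(\delta_1),\qquad J_2'(1)=O(\delta_1),\qquad J_2''(1)=\tfrac12\int w\eta^2+O(\delta_1).\label{derivs}
\end{equation}
If $Y\sim\mathcal N(0,vI_n)$ with $v\in[0.9,1.1]$ and $\tau=|Y|^2/n$, then
\begin{equation}
\E\big[(1+J_2(\tau))(1+\tau)\one_{\tau\notin[1/2,2]}\big]\le Ce^{-c_1n}.\label{tail}
\end{equation}
\end{lemma}

\begin{proof}
Write a standard Gaussian vector in $\R^n$ as $a\omega$, with $a>0$ independent of $\omega$. Homogeneity and a change of variables give
\[
\delta^2=\E\,a^{k+2}\int\gamma(as)\big[F(s,\omega)-g(as)/a\big]^2ds .
\]
Since $\E(a-1)^2\le2/n$, the event $|a-1|\le2/\sqrt n$ has probability at least $1/2$. For some number $a$ in this range, therefore,
\[
\int_{|s|\le2R_0}\E_\omega\big[F(s,\omega)-g(as)/a\big]^2ds\le C\delta^2 .
\]
The function $g$ is locally square integrable, and is $C^3$ near the support of $\chi$. Hence
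\begin{equation}
\int_{|s|\le2R_0}\E_\omega F(s,\omega)^2ds\le C,\qquad
\int_{\operatorname{supp}\chi}\E_\omega\big[F(s,\omega)-g(s)\big]^2ds\le C\delta_1^2 .\label{L2}
\end{equation}

The same change of variables gives
\[
J_j(\lambda^2)=\lambda^{k+j}\int w(\lambda s)\,\E_\omega\big[F(s,\omega)-g(\lambda s)/\lambda\big]^jds .
\]
The argument of $F$ no longer contains $\lambda$. After expanding the power, $\lambda$ enters only through its own powers and through the compactly supported $C^3$ functions $w,wg,wg^2$. The first bound in Eq.~\eqref{L2} thus gives the $C^3$ bounds for $\lambda\in[1/2,2]$.

At $\lambda=1$ the derivative of $g(\lambda s)/\lambda$ is $\eta(s)$. By the second bound in Eq.~\eqref{L2}, every differentiated term that retains a factor $F-g$ is $O(\delta_1)$. Up to $O(\delta_1)$, the first $\lambda$-derivatives for $j=1,2$ are therefore $-\int w\eta$ and $0$, and the second derivative for $j=2$ is $2\int w\eta^2$. Setting $\tau=\lambda^2$ gives Eq.~\eqref{derivs}.

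For Eq.~\eqref{tail}, use $J_2(\tau)\le C+2\int w\,\E_\omega F(s,\sqrt\tau\omega)^2ds$. The constant term is handled by chi-square tail bounds. In the other term, $w$ is at most $C\one_{|s|\le R_0}$ times the $\mathcal N(0,vI_k)$ density. We may thus take $X=(s,Y)\sim\mathcal N(0,vI_{k+n})$. In $F(X)^2=|X|^2F(X/|X|)^2$ the two factors are independent, and the second has mean $\E f_\theta^2/(n+k)\le C/n$. Put $\bar\tau=|X|^2/n\ge\tau$. For large $n$, the conditions $|s|\le R_0$ and $\tau\notin[1/2,2]$ imply $\bar\tau\notin[0.6,2]$. The term is therefore at most $C\,\E[\bar\tau(1+\bar\tau)\one_{\bar\tau\notin[0.6,2]}]\le Ce^{-c_1n}$.
\end{proof}

\subsection*{Choosing the frame}

The next lemma finds a projection of a Gaussian cloud that looks like a Gaussian cloud with prescribed shifts. Such exceptional projections are the subject of projection pursuit \cite{BKN,MZ}, and the proof uses Gaussian conditioning as in Ref.~\cite{Bolthausen}. We need an exact identity at finite size, because errors that do not shrink with the shift would swamp the gain at large $P$.

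Recall from Ref.~\cite{DS} that for an $n\times m$ standard Gaussian matrix with $n\le m$, each of the bounds $s_{\max}\le\sqrt m+\sqrt n+u$ and $s_{\min}\ge\sqrt m-\sqrt n-u$ on its singular values fails with probability at most $e^{-u^2/2}$.

\begin{lemma}\label{plant}
Let $Z$ be a $P\times m$ standard Gaussian matrix with $m\ge100n$. Let $S$ be a deterministic $P\times n$ matrix of rank $n$ with operator norm $\|S\|\le\sqrt m/4$, whose rows $b^\mu$ satisfy $b^\mu\cdot(S^\top S)^{-1}b^\mu\le1/2$. There are a random $m\times n$ frame $U$ and an event $\mathcal A$ with $\Pr(\mathcal A^c)\le2e^{-m/50}$ such that
\[
ZU=G+\one_{\mathcal A}S,
\]
where $G$ is a standard Gaussian matrix. For each row, and each function $\varphi$ with $\E|\varphi(G^\mu)|<\infty$,
\begin{equation}
\big|\E[\varphi(G^\mu+\one_{\mathcal A}b^\mu)-\varphi(G^\mu)]\big|
\le\sqrt2\,|b^\mu|\int_0^1\E\big[|\varphi(G^\mu+rb^\mu)|\,(|G^\mu|+\sqrt n)\big]dr\label{rough}
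\end{equation}
whenever the right side is finite.
\end{lemma}

\begin{proof}
Put $Q=S(S^\top S)^{-1/2}$ and $\Gamma=Q^\top Z$. Let $U_0$ be the first $n$ columns of $I_m$, and put $M_0=\Gamma U_0$. Define
\[
\mathcal A=\{\|M_0\|+\|S\|\le s_{\min}(\Gamma)\}.
\]
The singular value bounds with $u=\sqrt m/5$ give the stated probability.

On $\mathcal A$, the matrix $H=\Gamma^\top(\Gamma\Gamma^\top)^{-1}(M_0+Q^\top S)$ has norm at most one. Choose measurably a frame $U_1$ in the kernel of $\Gamma$, and set
\[
U=H+U_1(I-H^\top H)^{1/2}.
\]
Since $U_1^\top H=0$, this is a frame, and $\Gamma U=M_0+Q^\top S$. Off $\mathcal A$, set $U=U_0$. In both cases $ZU=G+\one_{\mathcal A}S$, where
\[
G=QM_0+(I-QQ^\top)ZU .
\]
The frame $U$ is a function of $\Gamma$, and $(I-QQ^\top)Z$ is independent of $\Gamma$. Given $\Gamma$, the second term therefore has the law of $(I-QQ^\top)G'$ with $G'$ standard Gaussian. It is thus independent of $\Gamma$, and $G$ is standard Gaussian.

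Fix a row and drop its index. We have $G^\mu=\zeta+\sqrt v\,\nu$, where $v=1-b\cdot(S^\top S)^{-1}b\ge1/2$. Here $\zeta\sim\mathcal N(0,(1-v)I_n)$ and $\mathcal A$ are determined by $\Gamma$, while $\nu\sim\mathcal N(0,I_n)$ is independent of $\Gamma$. Differentiating the density of $\nu$ along the shift gives
\[
\E[\varphi(G^\mu+\one_{\mathcal A}b)-\varphi(G^\mu)]=v^{-1/2}\int_0^1\E\big[\one_{\mathcal A}\,\varphi(G^\mu+rb)\,b\cdot\nu\big]dr .
\]
Given $G^\mu$, the law of $\nu$ is $\mathcal N(\sqrt vG^\mu,(1-v)I_n)$. Hence $\E[\,|\nu|\mid G^\mu]\le|G^\mu|+\sqrt n$, which proves Eq.~\eqref{rough} and justifies the use of Fubini's theorem.
\end{proof}

\subsection*{Proof of Proposition~\ref{single}}

By monotonicity of $\GG_P$ and $e_n\le2$, it suffices to treat $P\ge D$. Put
\[
\kappa=c_2\min\{\sqrt{D/P},\sqrt{e_n}\},
\]
where $c_2\le1/20$ will be chosen at the end.

\emph{Step 1: construction.} Split $z=(u,z')\in\R^n\times\R^m$, where $m=D-k-n$. For $n_0\ge k$ and $c_0$ small, $m\ge\max(D/2,100n)$. Select each example independently with probability $\chi(s^\mu)$, and let $\iota^\mu$ be the indicator of selection. With $m_n$ the median of $|u|^2$, define
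\[
\beta^\mu=\begin{cases}-\sign(|u^\mu|^2-m_n),&\sigma<n^{-1/2},\\ -\varsigma\,\sign(\xi^\mu),&\sigma\ge n^{-1/2},\end{cases}
\qquad b^\mu=\kappa\,\iota^\mu\beta^\mu u^\mu .
\]
Let $\mathcal E$ be the event
\[
\sum_\mu u^\mu u^{\mu\top}\preceq9P\,I,\qquad \sum_\mu\iota^\mu u^\mu u^{\mu\top}\succeq\frac{pP}{8}I,\qquad \max_\mu|u^\mu|^2\le\frac{pP}{16}.
\]
At least $pP/2$ examples are selected except with probability $e^{-pP/8}$, and the selection is independent of the $u^\mu$. For $c_0\le p/100$, the singular value bounds and a union bound over the rows give $\Pr(\mathcal E^c)\le Ce^{-c_3P}$.

On $\mathcal E$, the matrix $S$ with rows $b^\mu$ satisfies the hypotheses of Lemma~\ref{plant}. In particular $\|S\|\le3\kappa\sqrt P\le\sqrt m/4$. Apply the lemma to the matrix with rows $z'^\mu$, conditionally on all the variables $(s^\mu,u^\mu,\xi^\mu,\iota^\mu)$. Off $\mathcal E$, take $U=U_0$ and declare that $\mathcal A$ fails. Then $G$ is standard Gaussian and independent of the conditioning variables, and $\Pr(\mathcal A^c)\le Ce^{-c_4D}$. The construction depends on the $s^\mu$ only through the $\iota^\mu$.

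Let $O$ be an independent Haar orthogonal $n\times n$ matrix. The function $F\big(s,O(u+U^\top z')/\sqrt2\big)$ is a rotated copy of the student. On example $\mu$ its second argument is $O\widetilde Y^\mu$, where
\[
\widetilde Y^\mu=Y^\mu+\one_{\mathcal A}b^\mu/\sqrt2,\qquad Y^\mu=(u^\mu+G^\mu)/\sqrt2 .
\]
The vector $Y^\mu$ is standard Gaussian and independent of $(s^\mu,\xi^\mu)$. With $Y^\mu$ in place of $\widetilde Y^\mu$, the expected loss would be exactly $L(\theta)$. The two vectors agree on unselected examples. On a selected example we integrate over $O$ and over $s^\mu$, whose conditional density is $w$. This gives
\begin{equation}
\GG_P(\theta)\ge-\frac1P\sum_\mu\E\,\iota^\mu\big[J(\tilde\tau^\mu,\xi^\mu)-J(\tau^\mu,\xi^\mu)\big],\qquad J(\tau,\xi)=J_2(\tau)-2\sigma\xi J_1(\tau),\label{reduce}
\end{equation}
where $\tau^\mu=|Y^\mu|^2/n$ and $\tilde\tau^\mu=|\widetilde Y^\mu|^2/n$.

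We now fix $\mu$ and drop it. Take a smooth cutoff $0\le\psi\le1$, supported in $[1/4,4]$ and equal to one on $[1/2,2]$. We treat $(1-\psi)J$ and $\psi J$ separately.

\emph{Step 2: atypical radii.} Since $|J_1|\le1+J_2$, we have $|J|\le C(1+|\xi|)(1+J_2)$. Apply Eq.~\eqref{rough} conditionally, and bound the result by the sum over the two possible values of $\beta$. The contribution of $(1-\psi)J$ to Eq.~\eqref{reduce} is at most, in absolute value,
\[
C\kappa\sum_\pm\int_0^1\E\Big[(1+J_2(\tau_r))\one_{\tau_r\notin[1/2,2]}\,|u|\,(|G|+\sqrt n)\Big]dr,
\]
where $\tau_r=|Y_r|^2/n$ and $Y_r=((1\pm r\kappa)u+G)/\sqrt2$. The vector $Y_r$ is isotropic Gaussian with variance in $[0.9,1.1]$. Also $\E[\,|u|^2+|G|^2\mid Y_r]\le Cn(1+\tau_r)$. By Eq.~\eqref{tail}, the contribution is at most $C\kappa ne^{-c_1n}\le C\kappa/n$. The same estimate, applied to $|(1-\psi)J|$, shows that the terms in Eq.~\eqref{reduce} are integrable.

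\emph{Step 3: typical radii.} On a selected example,
\[
\tilde\tau-\tau=\one_{\mathcal A}\Big(\kappa\beta A+\frac{\kappa^2|u|^2}{2n}\Big),\qquad A=\frac{u\cdot(u+G)}{n}.
\]
Both $A-1$ and $\tau-1$ have $L^4$ norm $O(n^{-1/2})$. The functions $\psi J_j$ have three bounded derivatives on the whole line. Taylor expansion leaves an error $O(\kappa^2)$. Removing $\one_{\mathcal A}$ from the linear term costs at most $C\kappa\Pr(\mathcal A^c)^{1/2}\le C\kappa/n$. Since $\iota$ is independent of $(u,G,\xi)$, we obtain
\begin{equation}
\GG_P(\theta)\ge p\kappa\,\mathcal I-C\kappa^2-\frac{C\kappa}{n},\qquad
\mathcal I=-\E\Big[\beta A\big((\psi J_2)'(\tau)-2\sigma\xi\,(\psi J_1)'(\tau)\big)\Big].\label{linear}
\end{equation}

\emph{Step 4: the linear term.} Suppose first that $\sigma<n^{-1/2}$. Then $\xi$ is independent of $(\beta,A,\tau)$, so the $J_1$ term vanishes. Expanding around $\tau=1$ and using $\E\beta=0$,
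\[
\mathcal I=-J_2'(1)\,\E[\beta(A-1)]-J_2''(1)\,\E[\beta(\tau-1)]+O(1/n).
\]
We have $\E[\tau\mid u]=(|u|^2+n)/(2n)$, and hence
\[
-\E[\beta(\tau-1)]=\frac{\E\big||u|^2-m_n\big|}{2n}.
\]
By the central limit theorem this is asymptotic to $1/\sqrt{\pi n}$, so it exceeds $1/(2\sqrt n)$ for large $n$. Equation~\eqref{derivs} gives $\mathcal I\ge n^{-1/2}\big(\frac14\int w\eta^2-C\delta_1\big)$.

Suppose next that $\sigma\ge n^{-1/2}$. Then $(\beta,\xi)$ is independent of $(A,\tau)$ and $\E\beta=0$, so the $J_2$ term vanishes. Equation~\eqref{derivs} gives
\[
\mathcal I=2\sigma\,\E[\beta\xi]\,\big(J_1'(1)+O(n^{-1/2})\big)=\sigma\sqrt{2/\pi}\,\Big(\int w|\eta|+O(\delta_1)\Big).
\]

For $\delta_0$ small and $n_0$ large, both cases give $\mathcal I\ge c_5\sqrt{e_n}$. Since $1/n\le\sqrt{e_n/n}$ and $\kappa\le c_2\sqrt{e_n}$, increasing $n_0$ and decreasing $c_2$ absorbs the two errors in Eq.~\eqref{linear}. Thus $\GG_P(\theta)\ge\frac12pc_5\kappa\sqrt{e_n}$, which proves the proposition. \qed

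\section{Proof of the upper bounds}\label{B}

We use two published results. Theorem 1 of Ref.~\cite{GRS} bounds the worst-case Rademacher complexity of $\Theta_B$ on inputs of norm at most $R$ by $\mathfrak R\le CBR\sqrt{\ell/P}$. Theorem 1 of Ref.~\cite{SST} concerns a loss with values in $[0,b]$ whose derivative in the prediction is $2$-Lipschitz. It states that, with probability at least $1-\alpha$, the population and empirical values of this loss satisfy, for every student,
\begin{equation}
\widetilde L\le\widetilde L_P+C\Big(\tilde\rho\sqrt{\widetilde L_P}+\tilde\rho^2\Big),\qquad
\tilde\rho=(\log P)^{3/2}\,\mathfrak R+\sqrt{b\log(1/\alpha)/P}.\label{sst}
\end{equation}

A student in $\Theta_B$ with $W\ne0$ obeys $|f_\theta(x)|\le B|Wx|/\|W\|_F$, so $\|f_\theta\|_{L^q}\le B\sqrt q$. Its residual $r=f_\theta-y$ therefore has $\|r\|_{L^q}\le CBq$. Choose $M=CB\log P$ and $R=\sqrt D+2\sqrt{\log P}$, so that each of $|r|>M$ and $|x|>R$ has probability at most $P^{-2}$.

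Replace an example by $(0,0)$ when $|x|>R$. Replace $r^2$ by the function equal to $r^2$ for $|r|\le M$, to $2M^2-(2M-|r|)^2$ for $M\le|r|\le2M$, and to $2M^2$ beyond. This loss has a $2$-Lipschitz derivative and is at most $\min(r^2,2M^2)$. Hence $\widetilde L_P\le L_P$, and the Cauchy--Schwarz inequality gives $L\le\widetilde L+CB^2/P$.

Apply Eq.~\eqref{sst} with $\alpha=1/P$, for which $\tilde\rho\le C\rho$. On the exceptional event use $L\le CB^2$. Evaluating at $\hat\theta$, Jensen's inequality and $\et\le\eR$ give Eq.~\eqref{up1}.

For one hidden layer, write $f_\theta=\sum_\alpha a_\alpha\phi_{w_\alpha}$, with $\phi_w(x)=\relu(w\cdot x)$, $|w_\alpha|=1$ and $\sum_\alpha|a_\alpha|\le B$. Expanding the square gives
\[
\sup_\theta|L-L_P|\le B^2\Sigma_1+2B\Sigma_2+\Sigma_3,
\]
where $\Sigma_1,\Sigma_2,\Sigma_3$ are the largest absolute deviations of the empirical means of $\phi_w\phi_{w'}$, $y\phi_w$ and $y^2$ from their expectations. A variance bound gives $\E\Sigma_3\le C/\sqrt P$. Symmetrisation and contraction give $\E\Sigma_2\le C(\E[y^2|x|^2]/P)^{1/2}\le C\sqrt{D/P}$. The map $(w,w')\mapsto\phi_w\phi_{w'}$ is $C$-Lipschitz from a product of two unit spheres into the sub-exponential norm. Bernstein's inequality and chaining for mixed tails \cite{Dirksen} give $\E\Sigma_1\le C(\sqrt{D/P}+D/P)$. This proves the claim for $P\ge D$. For $P<D$ use $\Delta\epsilon\le\eg\le CB^2$. \qed

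\section{Approximation of the quadratic teacher}\label{C}

Let $K\ge1$ and $4\le N\le D$. We construct a bias-free one-hidden-layer student of width at most $N$ and path norm at most $CK^2$, with
\begin{equation}
\E\big(f(x)-s-s^2\big)^2\le CK^4\big(4^{-K}+1/N\big).\label{approx}
\end{equation}

Expand $|s|=\sum_ja_jh_{2j}(s)$ in orthonormal Hermite polynomials. Then $a_0=\sqrt{2/\pi}$, $a_1=1/\sqrt\pi$ and $\sum_ja_j^2=1$, while $s^2=h_0+\sqrt2h_2$. For a standard Gaussian $\zeta$, Mehler's formula gives
\[
\E_\zeta\big|\sqrt q\,s+\sqrt{1-q}\,\zeta\big|=\sum_ja_jq^jh_{2j}(s).
\]
On polynomials $\pi$ of degree at most $K$, consider the functional $\pi\mapsto\pi(0)/a_0+\sqrt2\pi'(0)/a_1$. By Markov's inequality for polynomials, its norm with respect to the supremum on $[0,1/2]$ is at most $CK^2$. The Hahn--Banach theorem represents it by a signed measure $\nu$ on that interval with total variation $\|\nu\|\le CK^2$. Integrating Mehler's formula against $\nu$ gives $s^2$ plus terms with $j>K$, whose squared $L^2$ norm is at most $\|\nu\|^24^{-K}$.

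We now sample this mixture, following Maurey's argument \cite{Barron}. Put $M=\lfloor N/2\rfloor-1$, draw $q_1,\dots,q_M$ independently from $|\nu|/\|\nu\|$, and let $\varsigma_j=(d\nu/d|\nu|)(q_j)$. Using distinct coordinates $z_j$, set
\[
f(x)=s+\frac{\|\nu\|}{M}\sum_{j=1}^M\varsigma_j\big|\sqrt{q_j}\,s+\sqrt{1-q_j}\,z_j\big| .
\]
Given $s$, the summands are independent and identically distributed. The squared error, averaged over the $q_j$, is therefore at most $\|\nu\|^2(4^{-K}+1/M)$, and some choice of the $q_j$ satisfies Eq.~\eqref{approx}. The student has $2M+2\le N$ neurons and path norm $2+2\|\nu\|$.

Rescaling the neurons makes the product of the two Frobenius norms equal to the path norm. A deeper network can carry $\relu(f)$ and $\relu(-f)$ through its later layers, which multiplies this product by at most $2^{\ell/2}$. This proves the bound on $\eR$ used in Corollary~\ref{quad}. \qed

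\begin{thebibliography}{99}
\bibitem{NTS} B. Neyshabur, R. Tomioka, and N. Srebro, ``Norm-based capacity control in neural networks,'' in \emph{Conference on Learning Theory}, 2015.
\bibitem{GRS} N. Golowich, A. Rakhlin, and O. Shamir, ``Size-independent sample complexity of neural networks,'' in \emph{Conference on Learning Theory}, 2018.
\bibitem{SST} N. Srebro, K. Sridharan, and A. Tewari, ``Smoothness, low noise and fast rates,'' in \emph{Advances in Neural Information Processing Systems}, 2010.
\bibitem{source} S. Ariosto, R. Pacelli, F. Ginelli, M. Gherardi, and P. Rotondo, ``Universal mean field upper bound for the generalisation gap of deep neural networks,'' arXiv:2201.11022, 2022.
\bibitem{MYA} N. Murata, S. Yoshizawa, and S. Amari, ``Network information criterion: determining the number of hidden units for an artificial neural network model,'' \emph{IEEE Trans. Neural Networks}, vol. 5, 1994.
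\bibitem{KKRA} A. Kharel, I. Kuzborskij, P. Rebeschini, and Y. Abbasi-Yadkori, ``Generalization in nonlinear least squares via learned feature geometry,'' arXiv:2606.08799, 2026.
\bibitem{Shapiro} A. Shapiro, ``Asymptotic analysis of stochastic programs,'' \emph{Ann. Oper. Res.}, vol. 30, 1991.
\bibitem{Mendelson} S. Mendelson, ``Lower bounds for the empirical minimization algorithm,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{LM} G. Lecu\'e and S. Mendelson, ``Sharper lower bounds on the performance of the empirical risk minimization algorithm,'' \emph{Bernoulli}, vol. 16, 2010.
\bibitem{AF} Y. Arjevani and M. Field, ``On the principle of least symmetry breaking in shallow ReLU models,'' arXiv:1912.11939, 2019.
\bibitem{Chlon} M. Chlon and L. Chlon, ``Symmetry breaking is the price of finite capacity,'' arXiv:2610.36138, 2026.
\bibitem{BKN} P. J. Bickel, G. Kur, and B. Nadler, ``Projection pursuit in high dimensions,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 115, 2018.
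\bibitem{MZ} A. Montanari and K. Zhou, ``Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time?,'' arXiv:2406.02970, 2024.
\bibitem{Bolthausen} E. Bolthausen, ``An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model,'' \emph{Commun. Math. Phys.}, vol. 325, 2014.
\bibitem{DS} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol. 1, 2001, Theorem II.13.
\bibitem{Dirksen} S. Dirksen, ``Tail bounds via generic chaining,'' \emph{Electron. J. Probab.}, vol. 20, 2015, Theorem 3.5.
\bibitem{Barron} A. R. Barron, ``Universal approximation bounds for superpositions of a sigmoidal function,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.
\end{thebibliography}

\end{document}
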